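# Limits of nearly universally optimal design for linear models with correlated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For least squares estimation in a linear model with correlated errors, a design is universally optimal if an associated residual function $g$ vanishes. When no such design exists, Dette, Pepelyshev and Zhigljavsky proposed to minimize an $L_2$-norm of $g$. We prove three results on the scope of this approach.

First, for bounded covariance kernels and models containing an intercept and a linear term, the worst-case relative excess variance of every design is at least $\min(G^2,G^4)$, where $G$ is a rescaled Lebesgue $L_2$-norm of $g$. The exponent 4 is attained in straight-line regression.

Second, for polynomial regression of any positive degree there are stationary kernels, each the sum of a cosine and an exponential, along which the $A$-efficiency of all minimizers of this norm tends to zero. For the straight line, the $c$-efficiency tends to zero for all $c$ simultaneously.

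Third, consider polynomial regression on a finite set, with the degree and the covariance matrix as input. It is NP-hard to find an approximate design with any fixed positive $D$-efficiency, even if some design is known to be almost as precise as the best linear unbiased estimate.

*Key words:* optimal design, correlated observations, universal optimality, $g$-optimality, efficiency, NP-hardness.

## 1. Introduction

Suppose that a response follows the model

$$y(x)=\theta_1f_1(x)+\dots+\theta_mf_m(x)+\varepsilon(x),\qquad x\in\mathcal X,\tag{1.1}$$

where $\mathcal X\subset\mathbb R^d$ is compact, the components of $f=(f_1,\dots,f_m)^T$ are continuous and linearly independent, and the errors are centered with covariance kernel $K$. A design is a probability measure $\xi$ on $\mathcal X$. The least squares estimate (LSE) under $\xi$ has covariance matrix $D(\xi)=M^{-1}(\xi)B(\xi)M^{-1}(\xi)$, where

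$$M(\xi)=\int ff^Td\xi,\qquad B(\xi)=\iint K(u,v)f(u)f^T(v)\,\xi(du)\xi(dv).$$

A design minimizing $D(\xi)$ in the Loewner ordering is called universally optimal.

Design for correlated errors was studied asymptotically by Sacks and Ylvisaker (1966) and Bickel and Herzberg (1979); see also Näther (1985). Since $D(\xi)$ is not convex in $\xi$, few global statements are available when $m\ge2$. The principal one is Theorem 3.3 of Dette, Pepelyshev and Zhigljavsky (2013a), which concerns the function

$$g_\xi(x)=\int K(x,u)f(u)\,\xi(du)-B(\xi)M^{-1}(\xi)f(x).\tag{1.2}$$

If $g_\xi\equiv0$, then $\xi$ is universally optimal and its LSE is the best linear unbiased estimate (BLUE). Conversely, universal optimality forces $g_\xi=\gamma f$, where $\gamma\ge0$ vanishes on the support of $\xi$.

The equation $g_\xi\equiv0$ often has no solution. Dette, Pepelyshev and Zhigljavsky (2013b, 2014) therefore introduced $g$-optimal, or "nearly" universally optimal, designs, which minimize the size of $g_\xi$. Their lecture (2013b) reports efficiencies close to one for quadratic regression with exponential kernels, and expresses the expectation that such designs do well under many criteria. Later work has largely turned to other estimates [Dette, Pepelyshev and Zhigljavsky (2016, 2019)] or to convex relaxations for the BLUE [Pázman, Hainy and Müller (2022)]. We know of no published inequality relating the $L_2$-norm of $g_\xi$ to the efficiency of $\xi$ among least squares designs.

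This paper examines how far the proposal can be taken. Section 2 fixes the notation. In Section 3 we prove that a small norm of $g_\xi$ is necessary for near universal optimality, and we find the sharp exponent. The constant does not depend on the design, and it depends on the kernel only through its supremum. Section 4 shows that a small norm is not sufficient. The expectation above already fails for a linear trend observed with a periodic disturbance and a small Ornstein–Uhlenbeck noise.

In Section 5 we show that, unless P = NP, no polynomial-time method can take the place of the $g$-criterion with an efficiency guarantee. Earlier hardness results in design, such as Welch (1982), Černý and Hladík (2012) and Bansal and Xu (2026), concern the discrete selection of observations. Ours concerns approximate designs, for which the uncorrelated problem is convex. Section 6 concludes, and one auxiliary lemma is proved in the Appendix.

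## 2. Preliminaries

### 2.1. Designs and linear estimates

Throughout, $K$ is a bounded symmetric Borel function for which the form

$$\langle\mu,\nu\rangle=\iint K(u,v)\,\mu(du)\nu(dv)$$

is nonnegative definite on finite signed measures. Put $\|\mu\|_K=\langle\mu,\mu\rangle^{1/2}$. We write $|\cdot|$ for the Euclidean norm of a vector and $|\mu|$ for the variation of a measure. The set of designs with nonsingular $M(\xi)$ is denoted by $\Xi$. The matrix $D(\xi)$ is unchanged if $\xi$ is multiplied by a positive constant, and (1.2) gives

$$\int g_\xi f^Td\xi=0.\tag{2.1}$$

Following Dette, Pepelyshev and Zhigljavsky (2013a), we identify a signed measure $\mu$ with the estimate $\int y\,d\mu$. It has variance $\|\mu\|_K^2$ and is unbiased for $c^T\theta$, where $c=\int f\,d\mu$. The LSE of $c^T\theta$ under $\eta\in\Xi$ is

$$\mu=(a^Tf)\,\eta,\qquad a=M^{-1}(\eta)c.\tag{2.2}$$

As in Elfving's (1952) theory of $c$-optimality, the signs of this measure are those of a function in the model.

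The covariance matrix $D_*$ of the BLUE is defined by

$$c^TD_*c=\inf\Big\{\|\mu\|_K^2:\int f\,d\mu=c\Big\},$$

so that $D_*\le D(\eta)$ for all $\eta\in\Xi$.

**Remark 2.1.** Let $R$ be a nonnegative definite $m\times m$ matrix. Adding $f^T(x)Rf(y)$ to $K(x,y)$ amounts to making the coefficients in (1.1) random. By direct substitution, this adds $R$ to $D_*$ and to every $D(\eta)$, and it leaves every $g_\eta$ unchanged.

### 2.2. Two measures of distance from universal optimality

Define the *loss* of $\xi\in\Xi$ by

$$\Delta(\xi)=\inf\{t\ge0: D(\xi)\le(1+t)D(\eta)\text{ for all }\eta\in\Xi\}\in[0,\infty].$$

Thus $\Delta(\xi)=0$ means universal optimality. The $c$-, $A$- and $D$-efficiencies of $\xi$ are the values of $\inf_\eta\Phi(D(\eta))/\Phi(D(\xi))$ for $\Phi(D)=c^TDc$, $\operatorname{tr}D$ and $(\det D)^{1/m}$, respectively. The infimum of the $c$-efficiencies is $1/(1+\Delta(\xi))$.

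In the lecture cited above, the $g$-criterion is written as $\int|g_\xi|^2d\xi$. This version is degenerate. If $\xi\in\Xi$ has exactly $m$ support points, then (2.1) forces $g_\xi$ to vanish at each of them, so every such design is a minimizer. We therefore integrate with respect to a fixed measure. For $\mathcal X\subset[-1,1]^d$ put

$$\|g\|_2^2=2^{-d}\int_{\mathcal X}|g(x)|^2dx .$$

## 3. A lower bound for the loss

### 3.1. The bound

**Theorem 3.1.** *Let $\mathcal X\subset[-1,1]^d$. Assume that $f_1(x)=1$ and that $f_2(x)=x^{(1)}$ is the first coordinate of $x$. Let $F=\max_x|f(x)|$, and let $|K|\le\kappa$ with $\kappa>0$. Then every $\xi\in\Xi$ satisfies*

$$\Delta(\xi)\ge\min(G^2,G^4),\qquad\text{where } G=\frac{\|g_\xi\|_2}{9\kappa F^{3/2}} .$$

No smoothness of $K$ is required, and $M(\xi)$ may be arbitrarily close to singular.

Directional derivatives of $D$ do not give this bound, because they have the correct sign whenever $g_\xi=\gamma f$ with $\gamma\ge0$. Instead we compare the LSE with estimates whose sign change has been moved across a given point. The proof uses three lemmas. In the first two, $\xi$ is fixed, $g=g_\xi$ and $\Delta=\Delta(\xi)<\infty$.

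**Lemma 3.1.** *Let $a,b\in\mathbb R^m$ and $\beta=(b^Tf)\xi$. If a finite signed measure satisfies $\mu=\operatorname{sign}(a^Tf)\,|\mu|$, where $\operatorname{sign}0=0$, then*

$$2\int b^Tg\,d\mu+\|\mu-\beta\|_K^2+\Delta\|\beta\|_K^2\ge0.\tag{3.1}$$

*Proof.* The finite measures

$$\eta_k=|a^Tf|^{-1}\mathbf 1_{\{|a^Tf|\ge1/k\}}\,|\mu|+\xi/k$$

have nonsingular $M(\eta_k)$, and $\mu_k=(a^Tf)\eta_k$ converges to $\mu$ in total variation. With $c_k=\int f\,d\mu_k$, formula (2.2) gives

$$c_k^TD(\xi)c_k\le(1+\Delta)\,c_k^TD(\eta_k)c_k=(1+\Delta)\|\mu_k\|_K^2 .$$

Put $c=\int f\,d\mu$ and $\bar\mu=(c^TM^{-1}(\xi)f)\xi$. In the limit we obtain $\|\bar\mu\|_K^2\le(1+\Delta)\|\mu\|_K^2$.

By (1.2), $\int b^Tg\,d\mu=\langle\beta,\mu\rangle-\langle\beta,\bar\mu\rangle$. The left side of (3.1) therefore equals

$$\|\mu\|_K^2-2\langle\beta,\bar\mu\rangle+(1+\Delta)\|\beta\|_K^2\ \ge\ \big(\|\mu\|_K-\sqrt{1+\Delta}\,\|\beta\|_K\big)^2.\qquad\square$$

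**Lemma 3.2.** *Assume that $|K|\le1$ and $0<|f|\le1$, and put $\sigma=\sqrt\Delta$. For $x\in\mathcal X$ let $u=f(x)/|f(x)|$ and $\varphi(x)=u^Tg(x)$. Then*

$$|g(x)-\varphi(x)u|\le\sigma,\qquad\varphi(x)\ge-\sigma.\tag{3.2}$$

*Moreover, for every unit vector $z\perp u$ and every $\tau>0$,*

$$\varphi(x)\le2\xi(W)+\sigma(1+1/\tau),\qquad W=\{y\in\mathcal X:|z^Tf(y)|\le\tau|u^Tf(y)|\}.\tag{3.3}$$

*Proof.* We use $\|\nu\|_K\le|\nu|(\mathcal X)$, which gives in particular $\|\beta\|_K\le|b|$.

Suppose that $b^Tf(x)>0$. Lemma 3.1 with $a=b$ and $\mu=\beta+t\delta_x$ yields

$$2t\,b^Tg(x)+t^2+\sigma^2|b|^2\ge0\qquad\text{for all }t>0.$$

Hence $b^Tg(x)\ge-\sigma|b|$. By continuity in $b$, this holds whenever $b^Tf(x)\ge0$. Taking $b=u$ and $b\perp u$ proves (3.2). Applying the same inequality to $b$ or $-b$ at an arbitrary point gives

$$-(b^Tg(y))(b^Tf(y))\le\sigma|b|\,|b^Tf(y)|\qquad(b\in\mathbb R^m,\ y\in\mathcal X).\tag{3.4}$$

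Now take $b=z+\tau u$ and $a=z-\tau u$. Outside $W$, the functions $a^Tf$ and $b^Tf$ have the same nonzero sign. Also $x\in W$ and $a^Tf(x)<0$. Lemma 3.1 therefore applies to $\mu=\mathbf 1_{W^c}\beta-t\delta_x$ for every $t>0$.

Put $s=\int_W|b^Tf|\,d\xi$. Then $\|\mu-\beta\|_K\le s+t$, and by (2.1) and (3.4),

$$\int b^Tg\,d\mu=-\int_W(b^Tg)(b^Tf)\,d\xi-t\,b^Tg(x)\le\sigma|b|s-t\,b^Tg(x).$$

Thus (3.1) gives $2t\,b^Tg(x)\le t^2+2ts+(s+\sigma|b|)^2$. Dividing by $2t$ and taking the infimum over $t$, we find

$$(z+\tau u)^Tg(x)\le2s+\sigma\sqrt{1+\tau^2}.$$

The same inequality holds for $-z$, with $s$ replaced by $s'=\int_W|(\tau u-z)^Tf|\,d\xi$. By the definition of $W$,

$$s+s'=2\tau\int_W|u^Tf|\,d\xi\le2\tau\xi(W).$$

Adding the two inequalities and dividing by $2\tau$ proves (3.3). $\square$

The third lemma is proved in the Appendix.

**Lemma 3.3.** *Let $\nu$ be a probability measure on $\mathbb R$, let $A\ge0$, and put*

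$$\psi(x)=\inf_{r>0}\{\nu([x-r,x+r])+A/r\}.$$

*Then $\int_{\mathbb R}\psi^2dx\le36A$.*

*Proof of Theorem 3.1.* We may assume $\Delta<\infty$. Apply Lemma 3.2 to the kernel $K/\kappa$ and the vector $f/F$. This scaling leaves $\Delta$, $u$ and $W$ unchanged, and it replaces $g_\xi$ by $g=g_\xi/(\kappa F)$.

Given $x$, let $z$ be the unit vector proportional to $(-x^{(1)},1,0,\dots,0)^T$. Then $z\perp f(x)$, and

$$W\subset\{y:|y^{(1)}-x^{(1)}|\le\sqrt2F\tau\}.$$

Let $\nu$ be the first marginal of $\xi$ and let $A=F\sigma/\sqrt2$. With $r=\sqrt2F\tau$, inequality (3.3) gives $\varphi(x)\le\sigma+2\psi(x^{(1)})$.

By (3.2), the vector $g(x)-(\varphi(x)-\sigma)_+u$ has length at most $\sqrt2\sigma$. Therefore

$$|g(x)|\le2\psi(x^{(1)})+\sqrt2\sigma.$$

Since $F\ge1$, Lemma 3.3 yields

$$\|g\|_2\le\sqrt{72A}+\sqrt2\sigma=(36\sqrt2F)^{1/2}\Delta^{1/4}+\sqrt2\,\Delta^{1/2}\le9\sqrt F\max(\Delta^{1/4},\Delta^{1/2}).$$

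Thus $G\le\max(\Delta^{1/4},\Delta^{1/2})$, which proves the theorem. $\square$

### 3.2. Sharpness

Since variances are quadratic forms, one might expect a bound of order $\|g_\xi\|_2^2$. Part (a) of the next theorem excludes every exponent below 4. Part (b) shows that designs with arbitrarily small loss can be far less precise than the BLUE in every direction.

**Theorem 3.2.** *Let $f(x)=(1,x)^T$ and $\mathcal X=[-1,1]$.*

*(a) There is a sequence of continuous kernels bounded by 8, with designs $\xi_n$, such that $0<\|g_{\xi_n}\|_2\to0$ and*

$$\Delta(\xi_n)\le2^{19}\|g_{\xi_n}\|_2^4 .$$

*(b) For every integer $r\ge1$ there is a uniformly bounded sequence of continuous kernels, with designs $\xi_n$, such that $\Delta(\xi_n)\to0$, $D(\xi_n)$ is nonsingular, and $D_*\le16r^{-2}D(\xi_n)$.*

We first describe the construction. Let $n\ge32r^2$ be a multiple of 4, and let $x_i=-1+i/n$ for $0\le i\le2n$. For odd $i$, put $r_i=r$ if $|x_i|<1/2$ and $r_i=0$ otherwise. With independent standard normal variables $Z_i$, define

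$$\varepsilon(x_i)=\begin{cases}Z_i,& i\text{ even},\\ Z_i+(\tfrac12+r_i)(Z_{i-1}+Z_{i+1}),& i\text{ odd},\end{cases}$$

and interpolate linearly between the nodes. The covariance kernel $K_n$ is continuous and bounded by $1+2(r+\frac12)^2$.

Let $\xi_n$ give weight $w=1/(n+1)$ to each node with even index. Then

$$M(\xi_n)=\operatorname{diag}\Big(1,\frac{n+2}{3n}\Big),\qquad B(\xi_n)=wM(\xi_n),\qquad D(\xi_n)=wM^{-1}(\xi_n)\ge wI.\tag{3.5}$$

**Lemma 3.4.** *For the kernel $K_n$ and every $\eta\in\Xi$,*

$$D(\xi_n)\le D(\eta)+2^{15}r^6n^{-4}I.$$

*Proof.* Fix $c$ and let $\mu=(a^Tf)\eta$ be as in (2.2). Replacing $c$ by $-c$ if necessary, assume that $a^Tf$ is nondecreasing.

Let $h_i$ be the piecewise linear function equal to 1 at $x_i$ and to 0 at the other nodes. Put $\mu_i=\int h_i\,d\mu$; terms with index $-1$ or $2n+1$ are read as zero. Since $f$ and $\varepsilon$ are linear between the nodes, the estimate equals $\sum_i\mu_iy(x_i)$.

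We claim that

$$\text{there are no indices } i<i' \text{ with } \mu_i>0>\mu_{i'}.\tag{3.6}$$

This is the variation diminishing property of linear splines [Karlin (1968)], and it can be checked directly. By the supports of the $h_i$, a violation would require that $i'=i+1$ and that $a^Tf$ change sign at some $x^*\in(x_i,x_{i+1})$. The function $h_i(x^*)h_{i+1}-h_{i+1}(x^*)h_i$ is nonpositive to the left of $x^*$ and nonnegative to the right. Its integral against $\mu$ is therefore nonnegative, which excludes $\mu_i>0>\mu_{i+1}$.

For even $j$ put

$$\alpha_j=\mu_j+\tfrac12(\mu_{j-1}+\mu_{j+1}),\qquad\omega_j=r_{j-1}\mu_{j-1}+r_{j+1}\mu_{j+1}.$$

Then $\sum_j\alpha_jf(x_j)=c$ and

$$c^TD(\eta)c=\sum_{j\text{ even}}(\alpha_j+\omega_j)^2+\sum_{i\text{ odd}}\mu_i^2 .$$

Let $p(x)=c^TM^{-1}(\xi_n)f(x)$. By (3.5), its slope satisfies $|p'|\le3|c|$. Put $e_j=\alpha_j-wp(x_j)$. Since $\sum_je_jf(x_j)=0$,

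$$\sum_j\alpha_j^2=c^TD(\xi_n)c+\sum_je_j^2 .$$

If $\alpha_j\omega_j\ge0$ for all $j$, it follows that $c^TD(\eta)c\ge c^TD(\xi_n)c$.

Suppose instead that $\alpha_j\omega_j<0$ for some $j$. Then $|x_j|\le1/2$, and both signs occur among $\mu_{j-1},\mu_j,\mu_{j+1}$. By (3.6), this $j$ is unique, $\alpha_k\le0$ for even $k<j$, and $\alpha_k\ge0$ for even $k>j$. Since $\sum_{i\text{ odd}}\mu_i^2\ge\omega_j^2/(2r^2)$,

$$\begin{aligned}c^T\{D(\eta)-D(\xi_n)\}c&\ge\sum_{k\ne j}e_k^2+(e_j+\omega_j)^2+2wp(x_j)\omega_j+\frac{\omega_j^2}{2r^2}\\&\ge\sum_{k\ne j}e_k^2-2r^2w^2p(x_j)^2.\end{aligned}\tag{3.7}$$

If $|p(x_j)|\le32r^2|p'|/n$, the last expression is at least $-9\cdot2^{11}r^6n^{-4}|c|^2$, as required.

Otherwise, take the $8r^2$ even-indexed nodes nearest to $x_j$ on its left if $p(x_j)>0$, and on its right if $p(x_j)<0$. They exist, since they lie within distance $16r^2/n\le1/2$ of $x_j$. At each such node, $p(x_k)$ has the sign of $p(x_j)$ and at least half its absolute value, while $\alpha_kp(x_k)\le0$. Hence $|e_k|\ge w|p(x_j)|/2$, and the right side of (3.7) is nonnegative. $\square$

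*Proof of Theorem 3.2.* (a) Take $r=1$ and the kernel $K_n(x,y)+1+xy$. By Remark 2.1, the inequality of Lemma 3.4 remains valid and $D(\eta)\ge I$ for all $\eta$. Thus $\Delta(\xi_n)\le2^{15}n^{-4}$.

The function $g_{\xi_n}$ is linear between the nodes. It vanishes at $x_i$ for even $i$ and equals $2r_iwf(x_i)$ for odd $i$. Hence it tends to zero uniformly. Integrating the square of its first component over $[-1/2,1/2]$ gives

$$\|g_{\xi_n}\|_2^2\ge2w^2/3\ge(2n)^{-2}.$$

This proves (a).

(b) Take the kernel $K_n$. Lemma 3.4 and (3.5) give $\Delta(\xi_n)=O(n^{-3})$. For the $n/2$ odd indices with $|x_i|<1/2$ we have

$$\frac{(r+\frac12)\{y(x_{i-1})+y(x_{i+1})\}-y(x_i)}{2r}=\theta^Tf(x_i)-\frac{Z_i}{2r}.$$

These $x_i$ have mean 0 and mean square $(1-4/n^2)/12\ge1/16$. Fitting a line to the displayed quantities therefore gives an unbiased estimate with covariance matrix at most $8r^{-2}n^{-1}I$. By (3.5), this matrix is at most $16r^{-2}D(\xi_n)$. $\square$

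## 4. $g$-optimal designs for polynomial regression

Let $f(x)=(1,x,\dots,x^{m-1})^T$ on $[-1,1]$, with $m\ge2$ fixed, and consider the stationary kernels

$$K_\lambda(x,y)=\cos\Big(\frac{m\pi}2(x-y)\Big)+\frac1\lambda e^{-\lambda|x-y|},\qquad\lambda\ge1.\tag{4.1}$$

For $m=2$, the first term describes a random harmonic whose period is the length of the design interval.

The failure proved below does not depend on the choice of norm. In this section $\|\cdot\|$ denotes any $L_p$-norm, $1\le p\le\infty$, with respect to a fixed probability measure on $[-1,1]$ with infinite support.

**Theorem 4.1.** *For the kernel (4.1), the following statements hold as $\lambda\to\infty$.*

*(a) $\inf_{\xi\in\Xi}\|g_\xi\|=O(\lambda^{-1})$.*

*(b) For every $C>0$ there is $c_0>0$ such that, for all sufficiently large $\lambda$ and all $\xi\in\Xi$ with $\|g_\xi\|\le C/\lambda$, the two largest eigenvalues of $D(\xi)$ are at least $c_0/\lambda$.*

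*(c) There are designs $\eta_\lambda\in\Xi$ with $D(\eta_\lambda)=O(\lambda^{-4/3})$.*

*Proof.* Put $\omega=m\pi/2$ and $\zeta(\xi)=\int e^{\mathrm i\omega x}f(x)\,\xi(dx)\in\mathbb C^m$. The cosine term contributes $\operatorname{Re}(e^{-\mathrm i\omega x}\zeta)$ to the integral in (1.2), and it contributes $\operatorname{Re}(\zeta\bar\zeta^T)$ to $B$.

Let $\xi_0$ have weights $2^{-m}\binom mj$ at the points $x_j=-1+2j/m$, $0\le j\le m$. We have $e^{\mathrm i\omega x_j}=(-1)^je^{-\mathrm i\omega}$, and an $m$th difference annihilates $f$. Hence $\zeta(\xi_0)=0$. The vectors $f(x_0),\dots,f(x_m)$ satisfy only one linear relation up to scale, so $\xi_0$ is the only design on these points with $\zeta=0$.

(a) For $\xi_0$, only the exponential term contributes to (1.2). Hence $\sup_x|g_{\xi_0}(x)|=O(1/\lambda)$.

(b) All estimates in this part are uniform over the designs with $\|g_\xi\|\le C/\lambda$.

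The exponential term contributes at most $\sqrt m/\lambda$ in norm to the integral in (1.2). The functions $\cos\omega x,\sin\omega x,1,\dots,x^{m-1}$ are analytic and linearly independent, so they remain independent on the support of the measure defining $\|\cdot\|$. Equivalence of norms on their span gives a constant $c_1>0$ such that

$$\|g_\xi\|\ge c_1|\zeta(\xi)|-\sqrt m/\lambda,$$

whatever the matrix $B(\xi)M^{-1}(\xi)$ may be. Thus $\zeta(\xi)=O(1/\lambda)$.

Consider the function

$$\chi(x)=\sin(\omega(x+1))\prod_{j=1}^{m-1}(x_j-x).$$

It is nonnegative on $[-1,1]$ and vanishes there exactly at $x_0,\dots,x_m$. Its zeros at $\pm1$ are simple. The integral $\int\chi\,d\xi$ is a fixed real linear functional of $\zeta(\xi)$, so it is $O(1/\lambda)$.

Every weak limit point of the designs under consideration is therefore supported on $\{x_0,\dots,x_m\}$ and has $\zeta=0$. Hence it equals $\xi_0$. Put $I_+=[1-1/m,1]$ and $I_-=-I_+$. On these intervals $\chi(x)$ is bounded below by a positive multiple of $1-|x|$. We conclude that

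$$\xi(I_\pm)\to2^{-m},\qquad\int_{I_\pm}|x\mp1|\,d\xi=O(1/\lambda).$$

Jensen's inequality on $I_\pm$ now shows that the numbers $k_\pm=\int e^{-\lambda|x\mp1|}d\xi$ are bounded away from zero. Since $te^{-\lambda t}\le1/\lambda$ for $t\ge0$,

$$v_\pm:=\int e^{-\lambda|x\mp1|}f(x)\,\xi(dx)=k_\pm f(\pm1)+O(1/\lambda).$$

The vectors $f(1)$ and $f(-1)$ are linearly independent. Hence both singular values of the $m\times2$ matrix $V=(v_+,v_-)$ are bounded away from zero.

Apply the Cauchy–Schwarz inequality for the kernel $e^{-\lambda|x-y|}$ to the measures $(b^Tf)\xi$ and $\delta_{\pm1}$. It gives $b^TB(\xi)b\ge(b^Tv_\pm)^2/\lambda$ for every $b$. Therefore

$$D(\xi)\ge\frac1{2\lambda}M^{-1}(\xi)VV^TM^{-1}(\xi).$$

Since $M(\xi)\le mI$, assertion (b) follows.

(c) Let $h=\lambda^{-2/3}$. Let $\eta_\lambda$ be the law of $(1-h)U+hU'$, where $U\sim\xi_0$ and $U'$ is independent of $U$ and uniform on $[-1,1]$. This variable differs from $U$ by at most $2h$. Thus $\zeta(\eta_\lambda)=O(h)$, and $M(\eta_\lambda)$ converges to the nonsingular matrix $M(\xi_0)$.

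The density of $\eta_\lambda$ is at most $1/(2h)$, so

$$\iint e^{-\lambda|x-y|}\,\eta_\lambda(dx)\eta_\lambda(dy)\le\frac1{\lambda h}.$$

Consequently $B(\eta_\lambda)=O(h^2+\lambda^{-2}h^{-1})=O(\lambda^{-4/3})$. $\square$

By (a), part (b) applies to every minimizer of $\|g_\xi\|$. If the minimum is not attained, it applies to all late terms of any minimizing sequence. The term "$g$-optimal" in the next statement covers both cases.

**Corollary 4.1.** *(a) For the kernel (4.1), all $g$-optimal designs have $A$-efficiency $O(\lambda^{-1/3})$. If $m=2$, their $D$-efficiency and their $c$-efficiency are also $O(\lambda^{-1/3})$, uniformly in $c\ne0$.*

*(b) For the kernel $K_\lambda(x,y)+\lambda^{-7/6}f^T(x)f(y)$, we have*

$$D(\eta_\lambda)\le\{1+O(\lambda^{-1/6})\}D_*,$$

*and hence $\Delta(\eta_\lambda)\to0$. Nevertheless, the $A$- and $D$-efficiencies of all $g$-optimal designs tend to zero.*

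*Proof.* Part (a) follows by comparing (b) and (c) of Theorem 4.1.

For part (b), Remark 2.1 shows that the $g$-optimal designs are unchanged and that $D_*\ge\lambda^{-7/6}I$. It also gives $D(\eta_\lambda)=\lambda^{-7/6}I+O(\lambda^{-4/3})$. For a $g$-optimal design, all eigenvalues of $D$ are at least $\lambda^{-7/6}$, and two of them are at least $c_0/\lambda$. Comparing traces and determinants completes the proof. $\square$

In particular, Theorem 3.1 has no converse. For stationary kernels bounded by 2, one can have $\|g_\xi\|_2\to0$ and $\Delta(\xi)\to\infty$. The harmonic enters $\|g_\xi\|$ through $|\zeta|$, but it enters the variance through $|\zeta|^2$. The $g$-criterion thus suppresses the harmonic more than is useful, and leaves too little room to average out the short-range noise.

## 5. The complexity of finding nearly universally optimal designs

Corollary 4.1(b) raises the question whether some other procedure finds an efficient design whenever a nearly universally optimal one exists. Let $\mathcal X$ be finite and let $\Sigma=(K(x,y))_{x,y\in\mathcal X}$ be rational and positive definite. Then $D_*=(X^T\Sigma^{-1}X)^{-1}$, where the matrix $X$ has rows $f^T(x)$, also assumed rational.

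The exact problem is easy. By the classical criterion for a BLUE [Rao (1967), Kruskal (1968)], $D(\xi)=D_*$ holds if and only if there is a matrix $\Lambda$ with

$$\sum_uK(x,u)f(u)\,\xi(\{u\})=\Lambda f(x)\qquad\text{for all }x\in\mathcal X.$$

These equations are linear in $(\xi,\Lambda)$. Linear programming finds a solution of maximal support, if there is a solution, and it remains to test whether its $M(\xi)$ is nonsingular. A small tolerance makes the problem intractable.

**Theorem 5.1.** *Let $L=L(m)\ge2$ be an integer computable in time polynomial in $m$, for example a constant or $2^m$. Consider polynomial regression of degree $m-1$ on $\mathcal X=\{1,\dots,N\}$, where $m\le N$ and a rational positive definite matrix $\Sigma$ form the input. It is NP-hard to distinguish between the following cases:*

*(i) some $\xi\in\Xi$ satisfies $D(\xi)\le(1+1/L)D_*$;*

*(ii) every $\eta\in\Xi$ satisfies $\det D(\eta)\ge L^m\det D_*$.*

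*Consequently, unless P = NP, no polynomial-time algorithm returns a design with rational weights and $D$-efficiency at least $2/L$ on all inputs satisfying (i).*

We use two published facts.

1. The PARTITION problem is NP-complete [Karp (1972)]. It asks whether given positive integers $s_1,\dots,s_n$ admit signs with $\sum_i\pm s_i=0$.
2. A weighted least squares solution with nonnegative weights and nonsingular normal equations is a convex combination of the solutions of the nonsingular $m\times m$ subsystems. The coefficients of this combination do not depend on the observations. This is Jacobi's theorem; see Ben-Tal and Teboulle (1990).

Encoding a discrete choice by the number of violated linear inequalities is a familiar device [see Amaldi and Kann (1995)]. Here the degree of the polynomial in (2.2) limits that number.

*Proof of Theorem 5.1.* Given $s_1,\dots,s_n$, put

$$S=\sum_is_i,\qquad m=2n+1,\qquad N=m+8n+1,\qquad T=N^m .$$

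Conditions (i) and (ii) do not depend on the basis of the model. We take $f_1,\dots,f_m$ to be the Lagrange polynomials for the points $1,\dots,m$. Then $\sum_kf_k=1$ and $|f_k|\le N^{m-1}$ on $\mathcal X$. Write $\mathbf 1=(1,\dots,1)^T\in\mathbb R^m$ and $J=\mathbf 1\mathbf 1^T/m$.

*Step 1: the covariance matrix.* Identify signed measures with vectors $\mu\in\mathbb R^N$. Name the last $8n+1$ coordinates, in order,

$$t_0,\ u_1,t_1,u_1',t_2,v_1,t_3,v_1',t_4,\ \dots,\ u_n,t_{4n-3},u_n',t_{4n-2},v_n,t_{4n-1},v_n',t_{4n}.$$

Put $t=(mT)^{-1}\sum_x\mu_x$, so that $X^T\mu=T\mathbf 1$ implies $t=1$. Define a nonnegative definite matrix $Q$ by

$$\begin{aligned}\mu^TQ\mu={}&\sum_{k=0}^{4n}(t_k-t)^2+\sum_{i=1}^n\big\{(u_i+u_i')^2+(v_i+v_i')^2+(u_i+v_i-t)^2\big\}\\&+\Big(\sum_{i=1}^ns_i(u_i-v_i)\Big)^2.\end{aligned}\tag{5.1}$$

With $q=\operatorname{tr}Q$, let

$$A=2mL^{m+1}T^4(3S+1)^2,\qquad R=LT^2\{I+Aq(I-J)\},\qquad\Sigma=AQ+I_N+XRX^T .$$

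The matrix $\Sigma$ is rational, positive definite and computable in polynomial time. By Remark 2.1, $D_*\ge R$.

For $\eta\in\Xi$, let $H_\eta$ be the $N\times m$ matrix with rows $\eta(\{x\})f^T(x)M^{-1}(\eta)$. The LSE of $c^T\theta$ has coefficient vector $H_\eta c$, and

$$D(\eta)=AH_\eta^TQH_\eta+H_\eta^TH_\eta+R.\tag{5.2}$$

The parameter $\theta_k$ is the value of the regression polynomial at $k$. By Jacobi's theorem, column $k$ of $H_\eta$ is therefore a convex combination of the coefficient vectors for Lagrange interpolation at $k$ from $m$-subsets of $\mathcal X$. All these coefficients have absolute value at most $N^{m-1}$. Summing the squared entries gives

$$H_\eta^TH_\eta\le T^2I.\tag{5.3}$$

We shall also use the following completion. Given any last $8n+1$ coordinates in $[-1,1]$, set

$$\mu_k=T-\sum_{x>m}f_k(x)\mu_x,\qquad1\le k\le m.\tag{5.4}$$

Then $0<\mu_k<2T$ and $X^T\mu=T\mathbf 1$.

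*Step 2: a partition implies (i).* Set all $t_k=1$. Choose $(u_i,v_i)=(1,0)$ or $(0,1)$ according to the sign of $s_i$ in the partition, and put $u_i'=-u_i$, $v_i'=-v_i$. Complete $\mu$ by (5.4). Then $\mu^TQ\mu=0$.

The vector $\mu$ has exactly $n$ negative coordinates, say at $z_1,\dots,z_n$. The polynomial

$$p(x)=\prod_{i=1}^n\{(x-z_i)^2-1/4\}$$

has degree $m-1$. It is negative at these points and positive at all other integers. Hence weights proportional to $\mu_x/p(x)$ define a design $\xi$. Its support contains $1,\dots,m$, so $\xi\in\Xi$. By (2.2), $\mu=TH_\xi\mathbf 1$.

It follows that the nonnegative definite matrix $H_\xi^TQH_\xi$ annihilates $\mathbf 1$. By (5.3), it is therefore at most $qT^2(I-J)$. Now (5.2) gives

$$D(\xi)\le AqT^2(I-J)+T^2I+R=(1+1/L)R\le(1+1/L)D_* .$$

*Step 3: the absence of a partition implies (ii).* Let $\eta\in\Xi$, and put $\mu=TH_\eta\mathbf 1$ and $\rho=(\mu^TQ\mu)^{1/2}$. Then $t=1$, and each linear form squared in (5.1) has absolute value at most $\rho$. Suppose that $\rho<1/(3S+1)$, so that in particular $\rho<1/4$.

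All $t_k$ are then positive. By (2.2), the nonzero coordinates of $\mu$ change sign at most $m-1=2n$ times. Each negative coordinate among the $u_i,u_i',v_i,v_i'$ lies between two of the $t_k$ and accounts for two sign changes. Hence at most $n$ of these coordinates are negative.

If $|u_i|>\rho$, then one of $u_i,u_i'$ is negative, and the same holds for $v_i,v_i'$. Since $u_i+v_i\ge1-\rho>2\rho$, at least one of $|u_i|,|v_i|$ exceeds $\rho$ for each $i$. By the count above, exactly one does. Thus $u_i-v_i$ lies within $3\rho$ of a sign $\epsilon_i\in\{-1,1\}$, and

$$\Big|\sum_i\epsilon_is_i\Big|\le(3S+1)\rho<1 .$$

The sum is an integer, so it vanishes. This contradicts the absence of a partition. Therefore $\rho\ge1/(3S+1)$, and (5.2) yields

$$\mathbf 1^TD(\eta)\mathbf 1\ge\frac{A\rho^2}{T^2}\ge2mL^{m+1}T^2 .$$

To bound $D_*$, set all $t_k=1$, $u_i=v_i=1/2$ and $u_i'=v_i'=-1/2$, and complete $\mu$ by (5.4). Then $\mu^TQ\mu=0$, and $\mu/T$ is unbiased for $\mathbf 1^T\theta$. Hence

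$$\mathbf 1^TD_*\mathbf 1\le4N+mLT^2\le2mLT^2 .$$

All eigenvalues of $D_*^{-1}D(\eta)$ are at least 1. By the last two displays, the largest is at least $L^m$. This proves (ii).

*Step 4: the consequence.* In case (i), a design $\eta$ with $D$-efficiency at least $2/L$ satisfies

$$\Big(\frac{\det D(\eta)}{\det D_*}\Big)^{1/m}\le\frac L2\Big(1+\frac1L\Big)<L .$$

In case (ii), no design does. Running the supposed algorithm for its allotted time and comparing the two rational determinants would therefore decide PARTITION. $\square$

## 6. Conclusions

In the models of Theorem 3.1, the norm of $g_\xi$ is a one-sided diagnostic. It certifies a loss of order $\|g_\xi\|_2^4$, and by Theorem 3.2 no larger order holds for all bounded kernels. Minimizing the norm carries no efficiency guarantee, even for the straight line with stationary errors. Theorem 5.1 shows that, unless P = NP, every polynomial-time procedure has a similar defect when the degree is part of the input.

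These results do not contradict the favorable computations reported for exponential kernels. The kernels of Section 4 combine two very different scales, and the reduction in Section 5 uses a growing degree and badly conditioned matrices. We have not determined which restricted classes of kernels admit an efficiency guarantee for $g$-optimal designs.

## Appendix: Proof of Lemma 3.3

If $A=0$, then $\psi$ vanishes outside the atoms of $\nu$. Let $A>0$. The function $\psi$ is upper semicontinuous, hence measurable. Put $h=\psi/3$.

At a point with $h(x)>0$, the choice $r=A/h(x)$ gives $\nu([x-r,x+r])\ge2h(x)$. Unless $x$ is an atom, it follows that

$$\nu((x,x+r])\ge h(x)\qquad\text{or}\qquad\nu([x-r,x))\ge h(x).$$

Let $E_+$ and $E_-$ be the sets on which the respective inequalities hold.

Let $P$ be the distribution function of $\nu$, and put $q(t)=\inf\{y:P(y)\ge t\}$ for $0<t<1$. If $x\in E_+$ and $P(x)<t<P(x)+h(x)$, then $0<t<1$ and $x<q(t)\le x+A/h(x)$. Hence $x$ belongs to

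$$I_t=\{x<q(t):(t-P(x))(q(t)-x)\le A\}.$$

For any $x_0\in I_t$, monotonicity of $P$ gives

$$\int_{x_0}^{q(t)}(t-P(x))\,dx\le(t-P(x_0))(q(t)-x_0)\le A .$$

Letting $x_0$ decrease to $\inf I_t$, we obtain $\int_{I_t}(t-P(x))\,dx\le A$. By Tonelli's theorem,

$$\frac12\int_{E_+}h^2dx=\int_{E_+}\int_{P(x)}^{P(x)+h(x)}(t-P(x))\,dt\,dx\le\int_0^1\int_{I_t}(t-P(x))\,dx\,dt\le A .$$

Reflection gives the same bound on $E_-$. Thus $\int\psi^2dx=9\int h^2dx\le36A$. $\square$
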